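# SOFTMAX ATTENTION AS A REVERSIBLE MEMORY: THE SHARP THRESHOLD FOR MARKOV COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On long stationary inputs, a Transformer can collapse to a first-order Markov predictor that uses only the current token and a summary of the context. Existing proofs bound the attention weight of each token, and they fail once logits, weights or depth grow appreciably with the context length $T$. We determine how far the collapse extends. Fix the key dimension $d$, and allow arbitrary positional encodings of tokens, queries and keys, depth and width $T^{o(1)}$, and Lipschitz constants $\exp(T^{o(1)})$. We prove that the critical logit scale is $T^{2/(d+1)}$. At this exponent, Transformers attain the entropy rate of every stationary source. At any smaller exponent, their only useful information beyond the current token is what the past and the future of the source *both* determine. For noisy sources this is the zero-entropy component, which contains the latent task of in-context learning and the phase of a repeating pattern. The proof shows that a deep Transformer is simulated by a small memory with invertible updates. Such a memory cannot erase old tokens, and therefore cannot keep track of recent ones.

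## 1 INTRODUCTION

A Transformer has access to every token in its context, but it may be unable to use them individually when the context is long. Anonymous (2026) calls this behavior *summarize and forget*. That work proves that the last hidden state approaches a function of the current token, provided the inputs to every layer are elliptical and strongly mixing. It uses this reduction, which we call *Markov collapse*, to connect in-context learning (ICL) with repetition.

The error constant in that result grows like $(\Lambda e^{\beta})^{O(L)}$, where $\beta$ bounds the attention logits, $\Lambda$ bounds the Lipschitz constants and $L$ is the depth. It is informative only when $L(\beta+\log\Lambda)=O(\log T)$. Sharper attention, larger weights or more layers might therefore be expected to remove the collapse. We ask: how much of each is needed, and what exactly is summarized until then?

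Let $d$ be the key dimension and let $\beta=T^{\gamma+o(1)}$. For a broad class of stationary sources $(X_t)$, we show that the best limiting next-token loss is

$$
\begin{cases}
H(X_1\mid X_0,\Pi), & \gamma<2/(d+1),\\[2pt]
H(X_1\mid X_0,X_{-1},X_{-2},\dots), & \gamma\ge 2/(d+1),
\end{cases}
$$

where $\Pi$ is the tail $\sigma$-algebra of the source. Subpolynomial depth and width do not move the threshold, nor do Lipschitz constants as large as $\exp(T^{o(1)})$.

In this range a single token can change the output completely, so sensitivity bounds do not apply. We use a different property: each head accumulates sums, and the last term of a sum can be subtracted again. The state of the whole network can thus be run backward. An invertible state that always records the previous token must gain entropy at every step, and below the threshold it has no room to do so.

Our contributions are the following:

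- **A reversible summary.** Every Transformer is simulated by an invertibly updated memory of size $\beta^{(d+1)/2}$, up to factors polynomial in the model size and in $\log(\beta\Lambda T)$ (Theorem 3.2).
- **The sharp threshold.** For every stationary source, we prove a loss lower bound below the exponent $2/(d+1)$ and attain the entropy rate at that exponent. No ellipticity, mixing or ergodicity is assumed (Theorem 3.5).
- **The exact loss below the threshold.** For noisy sources whose tail has subpolynomial complexity, the lower bound is attained (Theorem 4.3).
- **Repetition from training.** On noisy mixing sources, loss-optimal models below the threshold enter loops under greedy decoding (Corollary 5.1).

## 2 RELATED WORK

**Softmax attention on long contexts.** The closest work is Anonymous (2026), described above; see also Xu & Fang (2026). Boursier & Boyer (2025) and Bohbot et al. (2025) obtain limits and rates for i.i.d. tokens. Blumer et al. (2026) analyze long generation by a fixed deep model. Hahn (2020), Veličković et al. (2024) and Pasten et al. (2025) derive limitations from the dispersion of attention weights, which logarithmic logit scaling is designed to counter (Nakanishi, 2025). Bruno et al. (2026) study the critical logit scale for random keys, and Yang et al. (2024) give temperatures that suffice to simulate hard attention. Our lower bound covers entire deep networks whose keys depend arbitrarily on the context.

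**Compressed attention.** Replacing exponentials by polynomial moments goes back to Greengard & Strain (1991) and was applied to attention by Alman & Song (2023). Chen et al. (2026) study the space complexity of streaming attention. A space bound alone cannot imply collapse, since constant memory suffices to store the previous token. Our anisotropic cells resemble those used for Fourier integral operators (Candès et al., 2007). Counting them on an outer parallel body follows an idea of Dudley (1974).

**Reversibility and common information.** The cost of erasure was identified by Landauer (1961) and related to prediction by Still et al. (2012). For i.i.d. inputs, our entropy identity is the one behind the entropy criterion for random walks on groups (Kaimanovich & Vershik, 1983). Information determined by each of two variables is the common information of Gács & Körner (1973). Proposition 3.4 is an asymptotic form of the double Markovity lemma (Csiszár & Körner, 2011).

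## 3 SOFTMAX ATTENTION AS A REVERSIBLE MEMORY

Section 3.1 replaces a Transformer by a reversible summary. Section 3.2 identifies what such a summary can retain. Section 3.3 derives the threshold.

**Notation.** The vocabulary $\mathcal A$ has $n\ge2$ tokens. A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$, realized on $\mathcal A^{\mathbb Z}$ with shift $\theta$. Entropy $H$ and mutual information $I$ use natural logarithms. Queries and keys carry the Euclidean norm. Hidden states, values and output logits carry the maximum norm, and a tuple carries the maximum of the norms of its components. Positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences.

### 3.1 A Reversible Summary of the Context

**Transformer architecture.** Fix a horizon $T\ge2$. The model has $L$ layers, $N_h$ heads per layer, width $w$ and key dimension $d$. The embedding $x_t^0\in\mathbb R^w$ is any function of $(t,X_t)$. Head $h$ of layer $\ell$ computes

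$$
(q_t,k_t,v_t)=\Psi_t^{\ell,h}(x_t^\ell)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^w,
\qquad
y_t^{\ell,h}=\frac{\sum_{j\le t}e^{\langle q_t,k_j\rangle}v_j}{\sum_{j\le t}e^{\langle q_t,k_j\rangle}} .
$$

The next hidden state and the final prediction are

$$
x_t^{\ell+1}=\Phi_t^\ell\big(x_t^\ell,y_t^{\ell,1},\dots,y_t^{\ell,N_h}\big),
\qquad p_t=\operatorname{softmax}\big(U_t(x_t^L)\big).
$$

The maps $\Psi,\Phi,U$ are arbitrary $\Lambda$-Lipschitz functions, with $\Lambda\ge2$, and may depend on $t$ in any way. For all inputs, $\|q_t\|\le\beta$, $\|k_t\|\le1$ and $\|v_t\|\le1$, where $\beta\ge1$.

After rescaling, this class contains pre-normalized Transformers with residual connections, MLPs, absolute or rotary positional encodings, and position-dependent temperatures. It does not contain sliding windows or general additive relative-position biases.

**Definition 3.1** (Reversible summary). *A reversible summary of size $B$ is a sequence $S_0,\dots,S_T$ of functions of $X_{1:T}$, each taking at most $e^B$ values, such that $(S_{t-1},X_t)$ and $(S_t,X_t)$ determine each other for every $1\le t\le T$.*

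The initial state $S_0$ may contain advice about the entire text.

**Theorem 3.2** (Reversible simulation). *Every Transformer admits a reversible summary of size*

$$
B=C_d\,L N_h w\;\beta^{(d+1)/2}\,\big(L\log(\beta\Lambda T)\big)^{2d} \tag{1}
$$

*and predictions $\widehat p_t$ determined by $(S_{t-1},X_t)$, such that the logits of $\widehat p_t$ and $p_t$ differ by at most $1/T$ on every input and at every position.*

A single Taylor expansion of the exponential would use about $\beta^d$ moments. The smaller exponent comes from convexity: a key matters only for queries whose direction it nearly maximizes when it arrives. The proof is given in §A.

### 3.2 What a Reversible Summary Retains

Define the following $\sigma$-algebras, completed by null sets:

$$
\mathcal P_t=\sigma(X_s:s\le t),\qquad \mathcal F_t=\sigma(X_s:s>t),\qquad \mathcal C_t=\mathcal P_t\cap\mathcal F_t .
$$

An event belongs to $\mathcal C_t$ when it can be decided from the past alone and also from the future alone.

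**Lemma 3.3** (Conservation of information). *For a reversible summary of size $B$ and $1\le r\le T$,*

$$
\sum_{t=r}^{T} I(S_t;X_{t-r+1:t}\mid\mathcal F_t)\le rB,
\qquad
\sum_{t=0}^{T-r} I(S_t;X_{t+1:t+r}\mid\mathcal P_t)\le rB. \tag{2}
$$

When $B=o(T)$, the first inequality says that a typical state reveals almost nothing about recent tokens that the future would not reveal. The second is its mirror image. Together they leave only the common information.

**Proposition 3.4** (Reduction to common information). *Fix a source. For each $T$, let $(S_t)$ be a reversible summary of size $B_T=o(T)$. Then, for every $f\in L^2$,*

$$
\frac1T\sum_{t=0}^{T-1}\Big\|\mathbb E[f\circ\theta^t\mid S_t,\mathcal C_t]-\mathbb E[f\circ\theta^t\mid\mathcal C_t]\Big\|_{L^2}^2\longrightarrow0 .
$$

Both statements are proved in §B.

### 3.3 The Sharp Threshold

A *family of exponent $\gamma\ge0$* consists of one Transformer for each horizon $T$, with fixed $d$, such that

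$$
L,\ N_h,\ w,\ \log\Lambda\le T^{o(1)},\qquad \beta\le T^{\gamma+o(1)} .
$$

It is *subcritical* if $\gamma<2/(d+1)$. A fixed model has exponent zero, with or without logarithmic logit scaling. Set

$$
\mathcal L_T=\frac1T\sum_{t=1}^T\mathbb E[-\log p_t(X_{t+1})],\qquad
h_*=H(X_1\mid X_0,\mathcal C_{-1}),\qquad h_\infty=H(X_1\mid\mathcal P_0).
$$

Every causal predictor has loss at least the entropy rate $h_\infty$.

**Theorem 3.5** (Sharp threshold for Markov collapse). *Fix $d\ge1$ and any source.*

(a) *Every subcritical family satisfies $\liminf_T\mathcal L_T\ge h_*$. If moreover $\mathcal L_T\to h_*$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\big\|p_t-\mathbb P(X_{t+1}=\cdot\mid X_t,\mathcal C_{t-1})\big\|_1\longrightarrow0. \tag{3}
$$

(b) *Some family of exponent $2/(d+1)$, with one head per layer, satisfies $\mathcal L_T\to h_\infty$.*

The hidden states of a subcritical family need not converge, since large weights can amplify sampling fluctuations. Part (a) shows that these fluctuations carry no further predictive information. The proof is given in §C.1 and §C.2.

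For Markov sources we also obtain finite-context bounds, proved in §C.3.

**Proposition 3.6** (Finite-context rates). *Consider any Transformer, with $B$ as in (1).*

(a) *On i.i.d. uniform tokens, the probability it assigns to the previous token satisfies*

$$
\frac1{T-1}\sum_{t=2}^T\mathbb E\,p_t(X_{t-1})\le\frac1n+\sqrt{\frac BT}+\frac2T .
$$

(b) *On a Markov source of any finite order with strictly positive transition probabilities, $\mathcal L_T\ge H(X_1\mid X_0)-CB/T$, where $C$ depends only on the source.*

**Remark 3.7** (Necessity of the size conditions). *Neither the restriction on $w$ nor the restriction on $\Lambda$ can be dropped. A uniform head of width $nT$ can store every token in its own slot. A uniform head of width $n$ stores the entire text if the one-hot value at position $j$ is multiplied by $2^{-j}$, and it can be decoded with $\log\Lambda=O(T)$.*

## 4 APPLICATION I: THE REACH OF IN-CONTEXT LEARNING

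Section 4.1 identifies the common information of a noisy source. Section 4.2 shows that a single uniform head can exploit it.

### 4.1 The Common Information of Noisy Text

Let $\Pi=\bigcap_t\mathcal P_t$. For every stationary process on a finite alphabet, $\Pi=\bigcap_t\mathcal F_t$, and this is the largest shift-invariant $\sigma$-algebra of zero entropy, called the Pinsker algebra (Rokhlin & Sinai, 1961). It describes the perfectly predictable part of the source.

**Assumption 4.1** (Noisy source). *For every $a\in\mathcal A$, $\mathbb P(X_0=a\mid X_s,\ s\ne0)>0$ almost surely.*

Every source becomes noisy if each token is independently replaced by a uniform token with an arbitrarily small positive probability.

**Lemma 4.2** (Common information is tail information). *Under Assumption 4.1, $\mathcal C_t=\Pi$ for all $t$.*

The proof is given in §D.1. A strongly mixing source has trivial $\Pi$. Thus no subcritical family asymptotically beats the bigram model on a noisy, strongly mixing source.

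The noise assumption matters. Let $X_t=(\zeta_t,\zeta_{t-2})$ for i.i.d. fair bits $\zeta_t$. This source is strongly mixing. A uniform head can nevertheless recover $\zeta_{t-1}$, which is half of the next token. It sums $\zeta_j-\zeta_{j-2}\mathbf 1_{\{j>2\}}$ separately over even and odd $j$. Here the source repeats each bit, which lets the head subtract it.

### 4.2 The Optimal Subcritical Loss

We say that $\Pi$ has *subpolynomial complexity* if it is generated by countably many finite-valued variables $Z$, each satisfying $H(Z\circ\theta,\dots,Z\circ\theta^T)\le T^{o(1)}$. This holds when $\Pi$ is trivial, or is generated by shift-invariant and periodic variables.

**Theorem 4.3** (Exact subcritical loss). *Suppose that the source is noisy and $\Pi$ has subpolynomial complexity. For every $0\le\gamma<2/(d+1)$, the minimum of $\limsup_T\mathcal L_T$ over families of exponent $\gamma$ equals*

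$$H(X_1\mid X_0,\Pi).$$

*It is attained with one layer and one uniform head.*

The proof is given in §D.2.

**In-context learning of Markov chains.** Draw a task $\tau$ from any prior on strictly positive transition tables of order $r$, and run the corresponding stationary chain. The tail determines $\tau$ through empirical frequencies and is trivial given $\tau$. Hence $\Pi=\sigma(\tau)$, and the optimal subcritical loss is $H(X_1\mid X_0,\tau)$.

First-order chains can therefore be learned in context at every logit scale. For higher orders, the unavoidable excess loss is exactly

$$I(X_1;X_{-r+1:-1}\mid X_0,\tau).$$

This excess remains even when the task is known in advance. Constant-depth Transformers can represent in-context estimators of every order (Rajaraman et al., 2024). Within our class, whenever the excess is positive, any such estimator needs logits of exponent at least $2/(d+1)$.

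## 5 APPLICATION II: REPETITION

Mahaut & Franzon (2025) separate repetition prompted by a pattern from repetition that arises after ordinary text. The preceding results address both.

**Patterns in the context.** Let the task in Section 4.2 be a periodic sequence of transition tables with a uniformly random phase. A phrase repeated with independent typographical errors is an example. By the same reasoning, $\Pi$ is generated by this sequence of tables, including its phase, and Theorem 4.3 applies. For these sources, the task and the position within the pattern are exactly what a subcritical model can exploit beyond the current token. Both survive because they belong to the zero-entropy component of the text.

**Loops after ordinary text.** When $\Pi$ is trivial, minimizing the loss forces the first-order dynamics assumed in the analysis of repetition by Fu et al. (2021).

**Corollary 5.1** (Loss-optimal models repeat). *Suppose that the source is noisy, $\Pi$ is trivial, and $\mathbb P(X_1=a\mid\mathcal P_0)\ge c>0$ for all $a$. Suppose that each $\mathbb P(X_1=\cdot\mid X_0=a)$ has a unique maximizer $F(a)$. Consider any subcritical family whose loss tends to the optimum $H(X_1\mid X_0)$. Fix $r$ and draw $t$ uniformly from $\{1,\dots,T-r\}$. With probability tending to one, the greedy continuation of $X_{1:t}$ begins*

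$$F(X_t),\ F^2(X_t),\ \dots,\ F^r(X_t).$$

The orbit of $F$ enters a cycle within $n$ steps, and $r$ is arbitrary. The proof is given in §E.

## 6 CONCLUSION

Markov collapse persists well beyond the regime of diffuse attention. Its cause is that attention accumulates information reversibly, and it ends at the logit scale $T^{2/(d+1)}$. Below that scale, the useful summary is limited to the information common to the past and the future.

The results have three limitations. They are asymptotic at fixed key dimension, and (1) gives no numerical guarantee at the head dimensions and context lengths of current large models. The matching constructions use absolute positions and general Lipschitz maps, and we do not show that gradient descent finds them. Finally, Corollary 5.1 concerns continuations of any fixed length, not indefinitely long generation.

# Appendix of "Softmax Attention as a Reversible Memory"

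## A PROOFS OF SECTION 3.1

### A.1 Counting Active Cells

For each power of two $b$ with $1\le b\le2\beta$, set $\delta=b^{-1/2}$ and fix a maximal $\delta$-separated set $\mathcal U_b$ of unit vectors in $\mathbb R^d$. Extend each $u\in\mathcal U_b$ to an orthonormal basis $u,e_2,\dots,e_d$. Tile $\mathbb R^d$ by half-open boxes with side $\delta^2$ along $u$ and side $\delta$ along each $e_i$.

A *cell* is a triple $(b,u,P)$, where $P$ is a box of this tiling that meets the unit ball. At scale $b$ there are at most $C_d\delta^{-(d-1)}\delta^{-(d+1)}=C_db^d$ cells. Hence there are at most $C_d\beta^d$ cells in total.

Assign each query $q$ with $\|q\|\le\beta$ a *type* $(b,u)$. Here $b$ is the least power of two with $b\ge\max(1,\|q\|)$, and $u\in\mathcal U_b$ is a fixed choice within distance $\delta$ of $q/\|q\|$. If $q=0$, choose any $u$.

Fix an integer $m\ge1$ and keys $k_1,\dots,k_T$ in the unit ball. Call the cell $(b,u,P)$ *active* if there are an index $j$ and a query $q$ of type $(b,u)$ such that

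$$
k_j\in P,\qquad \langle q,k_j\rangle\ge\max_{i\le j}\langle q,k_i\rangle-m. \tag{4}
$$

**Lemma A.1** (Number of active cells). *For every key sequence, at most $C_d\,m^{(d-1)/2}\beta^{(d+1)/2}$ cells are active.*

*Proof.* Scale $b=1$ has at most $C_d$ cells, so fix $b\ge2$. For each active cell at this scale, choose a witness $(j,q)$ to (4), and set $\omega=q/\|q\|$. Since $\|q\|>b/2$,

$$
\|\omega-u\|\le\delta,\qquad \langle\omega,k_j-k_i\rangle\ge-2m\delta^2\quad\text{for all } i\le j. \tag{5}
$$

Associate with the cell the cap

$$
\Gamma=\{y:\ \|y-k_j\|\le1,\ \langle\omega,y-k_j\rangle\ge1-\delta^2\}.
$$

This cap contains a cone of height $\delta^2$ over a $(d-1)$-dimensional ball of radius $\delta$. Its volume is therefore at least $c_d\delta^{d+1}$. All caps lie in the ball of radius 2. We now bound the number of cells whose caps contain a given point $y$.

*Choices of $u$.* Among these cells, take one with the earliest witness index $j_0$. Set $\omega_0=y-k_{j_0}$, so that $\|\omega_0\|\le1$. For any cell whose cap contains $y$, (5) gives

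$$
\langle\omega,\omega_0\rangle=\langle\omega,y-k_j\rangle+\langle\omega,k_j-k_{j_0}\rangle\ge1-3m\delta^2 .
$$

Thus $\|\omega-\omega_0\|^2\le6m\delta^2$ and $\|u-\omega_0\|\le(1+\sqrt{6m})\delta$. Since $\mathcal U_b$ is a $\delta$-separated subset of the sphere, there are at most $C_dm^{(d-1)/2}$ choices of $u$.

*Choices of $P$ given $u$.* Membership in $\Gamma$ gives $\|y-k_j-\omega\|^2\le2\delta^2$, so $\|y-k_j-u\|\le3\delta$. It also gives $\|y-k_j\|^2\ge1-2\delta^2$. Consequently,

$$
1\ge\langle u,y-k_j\rangle=\frac{1+\|y-k_j\|^2-\|y-k_j-u\|^2}{2}\ge1-6\delta^2,
\qquad |\langle e_i,y-k_j\rangle|\le3\delta .
$$

Given $y$ and $u$, these inequalities confine $k_j$ to at most $7^d$ boxes.

Every point therefore lies in at most $C_dm^{(d-1)/2}$ caps. Comparing volumes bounds the number of active cells at scale $b$ by $C_dm^{(d-1)/2}b^{(d+1)/2}$. Summing over the powers of two $b\le2\beta$ proves the lemma. □

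### A.2 Proof of Theorem 3.2

*Step 1: integer registers for one head.* Fix keys and values of norm at most 1, and let $G$ be the set of active cells. For a cell $(b,u,P)$ with center $c_P$ and a key $k\in P$, let $\xi(k)\in[-1,1]^d$ be the coordinates of $k-c_P$ in units of the sides of $P$. For a query of type $(b,u)$,

$$
\langle q,k-c_P\rangle=\langle a(q),\xi(k)\rangle,\qquad
a(q)=\big(\delta^2\langle q,u\rangle,\ \delta\langle q,e_2\rangle,\dots,\delta\langle q,e_d\rangle\big).
$$

We have $a(q)\in[-1,1]^d$, because $\|q\|\le b$ and $|\langle q,e_i\rangle|\le b\delta$.

For each active cell and each multi-index $\alpha$ with $|\alpha|<m$, keep the register

$$
R_t(b,u,P,\alpha)=\sum_{j\le t:\ k_j\in P}\big\lfloor e^m\,\xi(k_j)^\alpha\,(1,v_j)\big\rfloor\in\mathbb Z^{1+w},
$$

where the floor acts coordinatewise. Let $(D,N)=\sum_{j\le t}e^{\langle q,k_j\rangle}(1,v_j)$ be the true denominator and numerator. For a query of type $(b,u)$, estimate them by

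$$
(\widehat D,\widehat N)=\sum_{P:\ (b,u,P)\in G}e^{\langle q,c_P\rangle-m}\sum_{|\alpha|<m}\frac{a(q)^\alpha}{\alpha!}\,R_t(b,u,P,\alpha).
$$

Consider a key $k_j$ in an active cell. The error in approximating $e^{\langle a,\xi\rangle}(1,v_j)$, from rounding and truncation, is at most

$$
e^{d-m}+\sum_{i\ge m}\frac{d^i}{i!}\le(e^d+e^{ed})\,e^{-m}.
$$

Since $e^{\langle q,c_P\rangle}\le e^de^{\langle q,k_j\rangle}$, all such keys together contribute an error of at most $C_de^{-m}D$.

A key $k_j$ with $j\le t$ in an inactive cell violates the inequality in (4), so $e^{\langle q,k_j\rangle}\le e^{-m}D$. Hence

$$
\|(\widehat D,\widehat N)-(D,N)\|\le\eta D,\qquad \eta:=C_dTe^{-m},
$$

where we take $C_d\ge1$. If $\eta\le1/2$, then $\|N/D\|\le1$ gives

$$
\|\widehat N/\widehat D-N/D\|\le4\eta. \tag{6}
$$

*Step 2: the simulated network.* Define hidden states $\widehat x_t^\ell$ layer by layer, starting from $\widehat x_t^0=x_t^0$. In each head, compute queries, keys and values from $\widehat x_1^\ell,\dots,\widehat x_T^\ell$. Let $G$ be the active set of these keys, and replace the attention output by $\widehat N/\widehat D$. Leave all other maps unchanged, and call the final prediction $\widehat p_t$.

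Suppose that all queries, keys and values of an exact head change by at most $\varepsilon$. Its scores change by at most $2\beta\varepsilon$, its weights by at most $4\beta\varepsilon$ in $\ell^1$, and its output by at most $5\beta\varepsilon$. Together with (6), this shows that $\Delta_\ell=\max_t\|x_t^\ell-\widehat x_t^\ell\|$ satisfies

$$
\Delta_0=0,\qquad \Delta_{\ell+1}\le5\beta\Lambda^2\Delta_\ell+4\Lambda\eta .
$$

The final logits therefore differ by at most $\Lambda\Delta_L\le\eta(5\beta\Lambda^2)^L$. Choose the least integer $m$ for which this is at most $1/T$. Then $\eta\le1/2$ and

$$
\log(\beta T)\le m\le C_dL\log(\beta\Lambda T).
$$

*Step 3: reversibility.* Let $S_t$ consist of the active sets of all heads and all their registers at time $t$. The active sets depend on $X_{1:T}$ but not on $t$. Given these sets, the increment of the layer-$\ell$ registers at time $t$ is determined by $\widehat x_t^\ell$.

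From $(S_{t-1},X_t)$, compute $\widehat x_t^0$ and update the registers of layer 0. These give $\widehat x_t^1$, which gives the update of layer 1, and so on. This determines $S_t$ and $\widehat p_t$.

From $(S_t,X_t)$, compute $\widehat x_t^0$. The registers of layer 0 at time $t$ are already available, so they give $\widehat x_t^1$. Continuing upward yields every $\widehat x_t^\ell$, and hence every increment. Subtracting the increments recovers $S_{t-1}$.

*Step 4: size.* By Lemma A.1, each head has at most $A=C_dm^{(d-1)/2}\beta^{(d+1)/2}$ active cells, chosen among $C_d\beta^d$. The logarithm of the number of possible active sets is thus at most $C_dAm$. Each head stores at most $Am^d(1+w)$ integers of magnitude at most $2Te^m$. The logarithm of the number of values of $S_t$ is therefore at most

$$
C_dLN_hw\,A\,m^{d+1}\le C_dLN_hw\,\beta^{(d+1)/2}m^{2d}.
$$

Substituting the bound on $m$ gives (1). □

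## B PROOFS OF SECTION 3.2

### B.1 Proof of Lemma 3.3

Set $D_t=H(S_t\mid\mathcal F_t)\in[0,B]$. Given $X_{t-r+1:t}$, the states $S_t$ and $S_{t-r}$ determine each other. Hence $H(S_t\mid\mathcal F_{t-r})=D_{t-r}$, and

$$
I(S_t;X_{t-r+1:t}\mid\mathcal F_t)=H(S_t\mid\mathcal F_t)-H(S_t\mid\mathcal F_{t-r})=D_t-D_{t-r}.
$$

The sum over $t$ telescopes to at most $rB$. In the same way,

$$
I(S_t;X_{t+1:t+r}\mid\mathcal P_t)=H(S_t\mid\mathcal P_t)-H(S_{t+r}\mid\mathcal P_{t+r}),
$$

and summing gives the second inequality. □

### B.2 Proof of Proposition 3.4

Let $\mathcal N$ be the set of $f\in L^2$ such that

$$
\frac1T\sum_{t=0}^{T-1}\big\|\mathbb E[f\circ\theta^t\mid S_t,\mathcal C_t]\big\|_{L^2}^2\longrightarrow0 .
$$

Shifts are isometries and conditional expectations are contractions, so $\mathcal N$ is a closed linear subspace.

Let $g$ be a function of $X_{-r+1:r}$ with $|g|\le1$, and set $f=g-\mathbb E[g\mid\mathcal P_0]$. Since $\mathcal C_t\subset\mathcal P_t$, contractivity and Pinsker's inequality give

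$$
\begin{aligned}
\big\|\mathbb E[f\circ\theta^t\mid S_t,\mathcal C_t]\big\|_{L^2}^2
&\le\big\|\mathbb E[g\circ\theta^t\mid S_t,\mathcal P_t]-\mathbb E[g\circ\theta^t\mid\mathcal P_t]\big\|_{L^2}^2\\
&\le2\,I(S_t;X_{t+1:t+r}\mid\mathcal P_t).
\end{aligned}
$$

By (2), the average over $t$ is at most $(2rB_T+4r)/T$, where the second term accounts for boundary positions. Thus $f\in\mathcal N$.

Functions of finitely many coordinates are dense in $L^2$, so $L^2(\mathcal P_0)^\perp\subset\mathcal N$. The first inequality in (2) gives $L^2(\mathcal F_0)^\perp\subset\mathcal N$ by the same argument. Since $\mathcal N$ is closed,

$$
\mathcal N\supset\overline{L^2(\mathcal P_0)^\perp+L^2(\mathcal F_0)^\perp}
=\big(L^2(\mathcal P_0)\cap L^2(\mathcal F_0)\big)^\perp=L^2(\mathcal C_0)^\perp .
$$

For arbitrary $f\in L^2$, apply this inclusion to $f-\mathbb E[f\mid\mathcal C_0]$. □

## C PROOFS OF SECTION 3.3

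### C.1 Proof of Theorem 3.5(a)

For a subcritical family, (1) gives $B\le T^{\gamma(d+1)/2+o(1)}=o(T)$. The predictions $p_t$ and $\widehat p_t$ differ by at most $2/T$, both in $\ell^1$ and in each log-probability. It therefore suffices to treat $\widehat p_t$.

Let $\mu_t$ be the conditional law of $(X_t,X_{t+1})$ given $(S_{t-1},\mathcal C_{t-1})$. Let $\nu_t$ be its conditional law given $\mathcal C_{t-1}$. Applying Proposition 3.4 to the indicators of the values of $(X_1,X_2)$ yields

$$
\frac1T\sum_{t=1}^T\mathbb E\|\mu_t-\nu_t\|_1\longrightarrow0. \tag{7}
$$

Since $\widehat p_t$ is a function of $(S_{t-1},X_t)$,

$$
\mathbb E[-\log\widehat p_t(X_{t+1})]
=H(X_{t+1}\mid X_t,S_{t-1},\mathcal C_{t-1})+\mathbb E\,\mathrm{KL}\big(\mu_t(\cdot\mid X_t)\,\|\,\widehat p_t\big). \tag{8}
$$

The conditional entropy of the second coordinate given the first is a bounded, uniformly continuous function of a law on $\mathcal A^2$. By (7) and stationarity, the average of the first term on the right of (8) tends to $h_*$. The second term is nonnegative, which proves the lower bound.

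If $\mathcal L_T\to h_*$, the average of the second term tends to zero. Pinsker's inequality then shows that the average of $\mathbb E\|\widehat p_t-\mu_t(\cdot\mid X_t)\|_1$ tends to zero. Finally, any laws $\mu,\nu$ on $\mathcal A^2$ satisfy

$$
\sum_a\mu(a)\,\|\mu(\cdot\mid a)-\nu(\cdot\mid a)\|_1\le2\|\mu-\nu\|_1 ,
$$

where $\mu(a)$ is the first marginal. Combining this with (7) proves (3). □

### C.2 Proof of Theorem 3.5(b)

*Keys.* For $0<\varepsilon\le1/8$, choose at least $\max(2,c_d\varepsilon^{-(d-1)/2})$ unit vectors with pairwise inner products at most $1-4\varepsilon$. A maximal $\sqrt{8\varepsilon}$-separated set containing two antipodal points suffices. Place a point in each of these directions on each sphere of radius $\frac12,\frac12+\varepsilon,\frac12+2\varepsilon,\dots$, up to radius at most 1.

This gives at least $c_d\varepsilon^{-(d+1)/2}$ points, so a choice $\varepsilon=c_dT^{-2/(d+1)}$ provides at least $T$. List them by increasing radius, using the same order of directions on each sphere. Write the $s$-th point as $k_s=\rho_s\omega_s$, with $\|\omega_s\|=1$. We claim that

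$$
\langle\omega_s,k_j\rangle\le\langle\omega_s,k_s\rangle-\varepsilon\qquad\text{for all } j\le s+1,\ j\ne s. \tag{9}
$$

If $\rho_j<\rho_s$, the left side is at most $\rho_s-\varepsilon$. Otherwise $\omega_j\ne\omega_s$ and $\rho_j\le\rho_s+\varepsilon$. The left side is then at most $(\rho_s+\varepsilon)(1-4\varepsilon)\le\rho_s-\varepsilon$, because $\rho_s\ge\frac12$.

*Copying.* Take $q_1=0$ and $q_t=\beta\omega_{t-1}$ for $t\ge2$, with

$$
\beta=2\varepsilon^{-1}\log T=T^{2/(d+1)+o(1)}.
$$

By (9), position $t\ge2$ gives total weight at most $1/T$ to positions other than $t-1$. Suppose that all values lie in $[0,1]^n$ and the value at $t-1$ is one-hot. For $T\ge3$, applying $y\mapsto\min(1,\max(0,3y-1))$ coordinatewise to the output recovers that value exactly. Stacking $r$ such layers, with width $(r+1)n$, gives every position $t>r$ the tokens $X_{t-r:t}$.

*Prediction.* Fix $\epsilon'>0$. By martingale convergence, there are $r$ and a strictly positive kernel predicting $X_1$ from $X_{-r:0}$ with expected loss at most $h_\infty+\epsilon'$. Its log-probabilities extend from the finitely many one-hot inputs to a bounded Lipschitz readout. The resulting family satisfies $\limsup_T\mathcal L_T\le h_\infty+\epsilon'$, with $L,w,\Lambda$ independent of $T$. Letting $\epsilon'$ decrease sufficiently slowly with $T$ completes the proof. □

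### C.3 Proof of Proposition 3.6

(a) The token $X_{t-1}$ is independent of $\mathcal F_{t-1}$, so

$$
I(X_{t-1};S_{t-1},X_t)\le I(S_{t-1};X_{t-1}\mid\mathcal F_{t-1}).
$$

By (2), these quantities sum to at most $B$. If $X_{t-1}$ were independent of $(S_{t-1},X_t)$, then $\mathbb E\,\widehat p_t(X_{t-1})$ would equal $1/n$. Pinsker's and Jensen's inequalities bound the average excess by $\sqrt{B/(2(T-1))}\le\sqrt{B/T}$. Replacing $\widehat p_t$ by $p_t$ costs at most $2/T$.

(b) Let $r\ge2$ be at least the order of the chain. For $r\le t\le T-r$, set $Y=X_{t-r+1:t}$ and $Y'=X_{t+1:t+r}$. Their joint law $\mu$ has full support. We first show that every finite-valued $S$ satisfies

$$
I(S;Y,Y')\le\frac{\max\mu}{\min\mu}\,\big[I(S;Y\mid Y')+I(S;Y'\mid Y)\big]. \tag{10}
$$

If $\mu$ is uniform, independence gives $I(S;Y')\le I(S;Y'\mid Y)$, and (10) follows from the chain rule.

For general $\mu$ we use the comparison argument of Holley & Stroock (1987). Fix the channel $f_s=\mathbb P(S=s\mid Y,Y')$. Each of the three informations in (10) equals

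$$
\sum_s\inf_{g>0}\int\big(f_s\log(f_s/g)-f_s+g\big)\,d\mu,
$$

where $g$ ranges over constants, functions of $Y'$, or functions of $Y$, respectively. The integrand is nonnegative. Comparing $\mu$ with the uniform law from above on the left side, and from below on the right side, proves (10).

The Markov property gives $H(Y\mid Y')=H(Y\mid\mathcal F_t)$. Hence $I(S_t;Y\mid Y')\le I(S_t;Y\mid\mathcal F_t)$. Similarly, $I(S_t;Y'\mid Y)\le I(S_t;Y'\mid\mathcal P_t)$. By (2) and (10),

$$
\sum_{t=r}^{T-r}I(S_t;Y,Y')\le2rB\,\frac{\max\mu}{\min\mu}.
$$

For these $t$, the loss of $\widehat p_{t+1}$ is at least

$$
H(X_{t+2}\mid X_{t+1},S_t)\ge H(X_1\mid X_0)-I(S_t;Y,Y').
$$

The at most $2r$ remaining positions and the passage to $p_t$ cost $O(1/T)$. Since $B\ge1$, the claim follows. □

## D PROOFS OF SECTION 4

### D.1 Proof of Lemma 4.2

The equality of the past and future tails gives $\Pi\subset\mathcal C_0$.

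For the converse, let $E_0\subset\mathcal A^{\mathbb Z}$ be a measurable null set. Let $X^a$ denote $X$ with its coordinate at 0 overwritten by $a$. Then

$$
0=\mathbb P(X\in E_0,\ X_0=a)=\mathbb E\big[\mathbf 1_{E_0}(X^a)\,\mathbb P(X_0=a\mid X_s,\ s\ne0)\big].
$$

Assumption 4.1 implies $\mathbb P(X^a\in E_0)=0$. By stationarity and iteration, an almost sure identity remains valid after finitely many coordinates are overwritten by fixed tokens.

Now let $E\in\mathcal C_0$. There are measurable $f,g$ with $\mathbf 1_E=f(X_{\le0})=g(X_{>0})$ almost surely. Overwrite $X_{-r+1:0}$ in the last equality. Its right side is unchanged, and its left side becomes $\mathcal P_{-r}$-measurable. Thus $E\in\mathcal P_{-r}$ for every $r$, so $E\in\Pi$. Shifting proves the statement for every $t$. □

### D.2 Proof of Theorem 4.3

The lower bound follows from Theorem 3.5(a) and Lemma 4.2. For the upper bound we adapt label-efficient prediction (Cesa-Bianchi et al., 2005).

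*A finite approximation.* Fix $\varepsilon>0$. By martingale convergence, there are a finite tuple $Z$ of generators of $\Pi$ and strictly positive kernels $\kappa_z$ such that

$$
\mathbb E[-\log\kappa_Z(X_1\mid X_0)]\le H(X_1\mid X_0,\Pi)+\varepsilon .
$$

Write $Z_t=Z\circ\theta^t$ and $H_T=H(Z_{1:T})$. Subadditivity of entropy gives $H_T\le T^{o(1)}$. For each sequence $z$ in the support of $Z_{1:T}$, define

$$
\ell_s(z)=-\log\kappa_{z_s}(X_{s+1}\mid X_s)\in[0,c],
$$

where $c$ does not depend on $T$.

*Learning from sparse samples.* Set $M=(1+H_T)\log T$ and $\lambda=(\log T)^{-1/2}$. For large $T$, form a set $J\subset\{1,\dots,T\}$ by including each position with probability $M/T$, independently of everything else. Define probability weights and predictions by

$$
W_t(z)\propto\mathbb P(Z_{1:T}=z)\exp\Big(-\lambda\sum_{s\in J,\ s<t}\ell_s(z)\Big),
\qquad p_t=\sum_zW_t(z)\,\kappa_{z_t}(\cdot\mid X_t).
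$$

Jensen's inequality gives $-\log p_t(X_{t+1})\le\langle W_t,\ell_t\rangle$.

By Hoeffding's lemma, a step $s\in J$ increases the logarithm of the total unnormalized weight by at most $-\lambda\langle W_s,\ell_s\rangle+\lambda^2c^2/8$. The total starts at 1 and always dominates the weight of any single $z$. Therefore

$$
\sum_{s\in J}\big(\langle W_s,\ell_s\rangle-\ell_s(z)\big)\le\frac{-\log\mathbb P(Z_{1:T}=z)}{\lambda}+\frac{\lambda c^2|J|}{8}.
$$

Evaluate this inequality at the realized sequence $Z_{1:T}$ and take expectations. The summand indexed by $s$ is independent of the event $\{s\in J\}$. Dividing by $M$ gives

$$
\mathbb E_J\mathcal L_T\le H(X_1\mid X_0,\Pi)+\varepsilon+\frac{H_T}{\lambda M}+\frac{\lambda c^2}{8}.
$$

The last two terms tend to zero. The loss is nonnegative, and $\mathbb P(|J|\le2M)\to1$. We can therefore fix a deterministic $J$ with $|J|\le2M$ and loss at most $H(X_1\mid X_0,\Pi)+\varepsilon+o(1)$.

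*Implementation.* The prediction $p_t$ depends only on $t$, $X_t$, and the tokens at positions $j\le t$ in $J\cup(J+1)$. Use one head with zero queries and keys. Each position in $J\cup(J+1)$ writes its one-hot token into its own slot of the value vector, and all other values are zero. Width $n(2|J|+1)=T^{o(1)}$ suffices.

At a fixed position $t$, distinct attainable pairs $(x_t^0,y_t)$ are at distance at least $1/T$. The required logits $\log p_t$ are a function of this pair and lie in $[-c,0]^n$. This function is thus $cT$-Lipschitz, and it extends coordinatewise to the whole space with the same constant. We obtain a one-layer family of exponent zero. Letting $\varepsilon$ decrease sufficiently slowly with $T$ proves the theorem. □

## E PROOFS OF SECTION 5

*Proof of Corollary 5.1.* Let $E_s$ be the set of words of length $s$ on which $F$ applied to the last token is not the model's unique most probable token. By Lemma 4.2, the kernel in (3) is the bigram kernel. Each of its finitely many rows has a positive gap between its two largest entries. Hence (3) and Markov's inequality give

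$$
\frac1T\sum_{s=1}^T\mathbb P(X_{1:s}\in E_s)\longrightarrow0 .
$$

Suppose that the greedy continuation of $X_{1:t}$ first departs from the orbit of $F$ at step $i+1\le r$. Then

$$
X_{1:t}\,F(X_t)\cdots F^i(X_t)\in E_{t+i}.
$$

Given $X_{1:t}$, the source itself produces these $i$ further tokens with probability at least $c^i$. The probability of such a departure is therefore at most $c^{-i}\,\mathbb P(X_{1:t+i}\in E_{t+i})$. Summing over $0\le i<r$ and averaging over $t$ proves the claim. □
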